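# Grokking at Infinity: Riemannian Norm Minimisation for Unbounded Trajectories and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boursier, Pesme and Dragomir proved that gradient flow with a small weight decay $\lambda$ first fits the data and then, at times of order $1/\lambda$, follows the Riemannian gradient flow of the norm on a manifold of minimisers. Their theorem requires a bounded unregularised flow. This rules out separable classification, which they left open. We replace boundedness by subpolynomial growth of the weights in $1/\lambda$, and show that no positive power of $1/\lambda$ can be allowed instead. Smoothness and the Morse–Bott property are not needed. For the cross-entropy loss and networks of degree $L$, possibly nonsmooth and non-homogeneous, the weights divided by $(\log(1/\lambda))^{1/L}$ follow the norm-minimising flow under the hard-margin constraints. From a large initialisation of norm $\alpha$, this drift takes place at time $\lambda^{-1}\big(\log\alpha-\frac1L\log\log\frac1\lambda+O(1)\big)$, and we identify the limiting curve across the transition.

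## 1 Introduction

A network may fit its training set long before it predicts well on new data. Power et al. (2022) named this delay *grokking*. Boursier et al. (2025) explained it by a separation of timescales: the loss quickly brings the weights to a manifold of minimisers, and weight decay then moves them slowly along it.

Grokking was discovered in classification, where this explanation does not apply as it stands. On separable data the cross-entropy has no minimiser and the unregularised weights diverge, so the slow flow has neither a manifold nor a starting point. In this paper we recover both by rescaling the weights as well as time.

**Informal statement of the result.** Consider the flow $\dot w=-\nabla F(w)-\lambda w$, and suppose that it fits the data.

**Theorem 1 (Main result, informal).** *As $\lambda\to0$, the following hold along subsequences.*

1. ***(General losses, Proposition 1.)** If the weights have size $O(\rho)$ with $\rho=\lambda^{-o(1)}$, then on the timescale $1/\lambda$ the curve $w/\rho$ follows the Riemannian gradient flow of the norm on a finite union of manifolds.*

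*For the cross-entropy loss and a model of degree $L$, the scale is $\rho=(\log(1/\lambda))^{1/L}$, and moreover:*

2. ***(Fast dynamics, Proposition 2.)** From an initialisation of large norm $\alpha$ and up to times $o(1/\lambda)$, we have $w(t)\approx\alpha\,\Gamma(\alpha^{-L}\log t)$, where $\Gamma$ is an ascent path of the smallest margin.*
3. ***(Slow dynamics, Proposition 3.)** At time $\lambda^{-1}(\log(\alpha/\rho)+\tau)$, we have $w\approx\rho\,e^{-\tau}\Gamma(e^{L\tau})$. This curve is the norm-minimising flow under the hard-margin constraints, and it converges to a KKT point.*
4. ***(Fixed initialisation, Proposition 4.)** For smooth models started at a point independent of $\lambda$, the slow flow is constant.*

The slow-phase theorem of Boursier et al. follows from item 1 with $\rho=1$.

**Link with the grokking phenomenon.** The limiting predictions depend only on the direction of the weights. When $\alpha\gg\rho$, this direction is frozen for a time $\lambda^{-1}\log(\alpha/\rho)$. It then moves towards a larger margin within a window of width $O(1/\lambda)$. Whether this improves the test error depends on the data, and we make no statistical claim.

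## 2 Related work

**Drift on the interpolation manifold.** The closest work is that of Boursier et al. (2025), which builds on the framework of Katzenberger (1991) and Li et al. (2022). Musat (2025) also derives norm minimisation on the zero-loss set. Xu et al. (2026) prove grokking in ridge regression, and Kim (2026) studies how the slow flow changes the network function under the squared loss. In these works the loss attains its minimum. Truong et al. (2026) estimate the delay, up to constant factors, by the logarithm of a ratio of norms.

**Margin maximisation.** Without weight decay, homogeneous classifiers converge in direction to KKT points of the max-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Cai et al. (2025) treat nearly homogeneous models. Schechtman and Schreuder (2025) view the normalised iterates as approximate solutions of an ascent inclusion for the margin. We borrow this viewpoint, along with the Lyapunov reasoning of Benaïm et al. (2005). To it we add weight decay and the exact relation between training time and position on the ascent curve.

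**From the lazy to the rich regime.** Liu et al. (2023) induce grokking through large initialisation and small weight decay. Lyu et al. (2024) prove that a transition then occurs in smooth homogeneous classifiers, and we use their rescaling $e^{\lambda t}w$. For diagonal networks without weight decay, Moroshko et al. (2020) found that the regime is governed by the ratio of $\log(1/\text{loss})$ to $\alpha^L$.

**Penalisation and tame geometry.** De Pinho et al. (2019) approximate smoothly constrained dynamics by exponential penalties, which is the role the cross-entropy plays here. Our Lemma 1 is a version of a theorem of Schechtman (2024), which extends the projection formula of Bolte et al. (2007). The proof of Lemma 2 adapts the curve-selection method of Kurdyka (1998).

## 3 Setting and preliminaries

A *flow* is a locally absolutely continuous solution of
$$\dot w\in-\partial F(w)-\lambda w, \tag{1}$$
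where $\partial$ is the Clarke subdifferential. When $\lambda=0$ we write $w^{\rm GF}$.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R_+$ is locally Lipschitz and definable in an o-minimal structure on the real field.

Let $\ell_2=\frac12\|\cdot\|^2$. Flows exist for all times and decrease $F+\lambda\ell_2$ at the rate $\|\dot w\|^2$. They need not be unique, and our results hold for every choice. Throughout, $w_k$ is a flow with weight decay $\lambda_k\to0$, where $\lambda_k>0$ unless stated otherwise.

### 3.1 Slow scales and the limiting constraint set

A *slow scale* is a definable function $\rho(\lambda)\ge1$, defined for small $\lambda>0$, with $\rho(\lambda)=\lambda^{-o(1)}$. Write $\rho_k=\rho(\lambda_k)$ and
$$G_\lambda(u)=\frac{F(\rho(\lambda)u)}{\lambda\rho(\lambda)^2}.$$
In the variables $u=w/\rho$ and $\tau=\lambda t$, the flow becomes $\dot u\in-\partial G_\lambda(u)-u$.

Let $\mathcal Z$ be the set of points $u$ for which there are $\lambda_i\to0$ and $u_i\to u$ with $G_{\lambda_i}(u_i)\to0$. Let $\mathcal N(u)$ be the set of limits of vectors $\zeta_i\in\partial G_{\lambda_i}(u_i)$ along such sequences. Both $\mathcal Z$ and the graph of $\mathcal N$ are closed and definable. For $\rho=1$ we have $\mathcal Z=F^{-1}(0)$. On a submanifold $\mathcal M$, the Riemannian gradient $\operatorname{grad}_{\mathcal M}\ell_2(u)$ is the orthogonal projection of $u$ onto $T_u\mathcal M$.

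### 3.2 Cross-entropy and the model at infinity

For classification we take
$$F(w)=\sum_{i=1}^n\log\Big(1+\sum_{j\in J_i}e^{-q_j(w)}\Big). \tag{2}$$
The sets $J_i$ partition $\{1,\dots,p\}$. Each *margin* $q_j$, $j\in J_i$, is the correct logit of sample $i$ minus one of its other logits.

**Assumption 2.** $F$ is given by (2). The $q_j$ are locally Lipschitz and definable in an o-minimal structure containing $\exp$. For some integer $L\ge1$, every $\xi\in\partial q_j(w)$ satisfies $\|\xi\|\le C(1+\|w\|)^{L-1}$.

The model is *regular* if in addition each $q_j$ is $\mathcal C^2$ with $\|\nabla^2q_j(w)\|\le C(1+\|w\|)^{L-2}$.

For $R\ge1$, the functions $q_j^R(u)=R^{-L}q_j(Ru)$ are uniformly bounded and equi-Lipschitz on compact sets. Being definable in $R$, they converge locally uniformly, as $R\to\infty$, to $L$-homogeneous functions $\bar q_j$. Put $g=\min_j\bar q_j$ and
$$D_j(u)=\operatorname{conv}\{\lim\xi_i:\ \xi_i\in\partial q_j^{R_i}(u_i),\ R_i\to\infty,\ u_i\to u\}.$$
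For regular models, $D_j=\{\nabla\bar q_j\}$ away from the origin. In general $D_j$ may be larger than $\partial\bar q_j$.

When $g(u)\ge1$, let $\mathcal K(u)$ be the convex cone generated by $0$ and the sets $D_j(u)$ with $\bar q_j(u)=1$. We call $u$ a *KKT point* if $u\in\mathcal K(u)$. This is the first-order condition for the max-margin problem $\min\{\|u\|^2:g(u)\ge1\}$.

**Ascent curves.** Let $h(y)=\sum_i\max(0,\max_{j\in J_i}(-y_j))$ be the perceptron loss, and let $H=h\circ\bar q$. For $y\in\mathbb R^p$, define a set $\Pi(y)$ of probability vectors as follows.

- If $\min y\ge0$, it consists of those supported on $\arg\min_jy_j$.
- If $\min y<0$, it consists of the vectors $a/\|a\|_1$ with $-a\in\partial h(y)$.

Set $\mathcal D(u)=\{\sum_j\pi_j\xi_j:\pi\in\Pi(\bar q(u)),\ \xi_j\in D_j(u)\}$. An *ascent curve* is a solution on $[0,\infty)$ of
$$V'(\theta)\in\|V\|\,\mathcal D(V/\|V\|),\qquad\|V(0)\|=1. \tag{3}$$
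Such a curve decreases $H$ until no margin is negative, and then increases the smallest margin $g$.

The next assumption says that training separates the data. We write $\alpha_k=\|w_k(0)\|$.

**Assumption 3.** One of the following holds.

- **(a) Fixed initialisation.** $w_k(0)=w_0$, and every unregularised flow from $w_0$ has a sequence of times along which $\|w\|\to\infty$ and $\liminf g(w/\|w\|)>0$.
- **(b) Large initialisation.** $\alpha_k\to\infty$, $w_k(0)/\alpha_k\to x_0$, and every ascent curve from $x_0$ enters $\{g>0\}$.

No relation between $\alpha_k$ and $\lambda_k$ is imposed. Section 5 gives sufficient conditions for both cases.

Under (b), $g(V)$ increases strictly to infinity once it is nonnegative (Lemma 3). Each ascent curve from $x_0$ therefore defines a continuous *margin path*
$$\Gamma(s)=V(\theta^*(s)),\qquad\theta^*(s)=\min\{\theta:g(V(\theta))\ge s\},\qquad s\ge0 .$$

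## 4 Grokking as two-timescale dynamics at infinity

### 4.1 General losses

**Proposition 1.** *Let Assumption 1 hold and let $\rho$ be a slow scale. There is a finite partition of $\mathcal Z$ into $\mathcal C^1$ submanifolds, depending only on $F$ and $\rho$, with the following property. Suppose that times $t_k$ satisfy*
$$F(w_k(t_k))\to0,\qquad\sup_{0\le\tau\le1}\|w_k(t_k+\tau/\lambda_k)\|=O(\rho_k). \tag{4}$$
*Put $u_k(\tau)=w_k(t_k+\tau/\lambda_k)/\rho_k$. Then there are a subsequence and a Lipschitz curve $u^\circ:[0,\infty)\to\mathcal Z$ such that:*

1. *On every $[\varepsilon,T]\subset(0,\infty)$, $u_k\to u^\circ$ uniformly and $\dot u_k\to\dot u^\circ$ in $L^2$.*
2. *With $\mathcal M(u)$ the submanifold containing $u$, for almost every $\tau$,*
$$\dot u^\circ=-\operatorname{grad}_{\mathcal M(u^\circ)}\ell_2(u^\circ)\ \in\ -u^\circ-\mathcal N(u^\circ).$$
3. *The curve $u^\circ$ has finite length, and its limit $u^\star$ satisfies $-u^\star\in\mathcal N(u^\star)$. If $u^\star$ is a strict local minimiser of the norm on $\mathcal Z$, then $u_k\to u^\circ$ uniformly on $[\varepsilon,\infty)$.*

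**Corollary 1 (Boursier et al., 2025, Proposition 2).** *Let $F\ge0$ be $\mathcal C^3$ and definable. Suppose that the unregularised flow from $w_0$ converges to a point $w_\infty$ of a Morse–Bott component $\mathcal M$ of local minimisers. Then the regularised flows $w^\lambda(\tau/\lambda)$ from $w_0$ converge uniformly on every $[\varepsilon,T]$ to the Riemannian gradient flow of $\ell_2$ on $\mathcal M$ started at $w_\infty$.*

**Sketch of proof.** The argument for bounded trajectories differentiates the map sending a point to the limit of its unregularised flow. That map does not exist here. We use instead the inequality $\|\nabla G_\lambda\|\gg G_\lambda^{3/4}$, which holds on every slow scale wherever $F$ is small and $G_\lambda$ is not. It forces $G_\lambda\to0$ at once in slow time, so that the loss acts as a hard constraint. Definability then makes the limiting force normal to each submanifold.

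**The growth condition is sharp.** Take $F(w)=\max(w,1)^{-b}$ on $\mathbb R$, with $b$ a positive integer and $w_0=2$. Integrating the flow gives
$$\lambda\,w(\tau/\lambda)^{b+2}\to b\,(1-e^{-(b+2)\tau}).$$
So (4) holds with $\rho=\lambda^{-1/(b+2)}$ and $t_k=\lambda_k^{-1/2}$, yet the limiting norm increases. The exponent $1/(b+2)$ can be arbitrarily small.

### 4.2 Fast dynamics in classification

Let $r_k(t)=\alpha_ke^{-\lambda_kt}$ be the norm that weight decay alone would produce. Given times $t_k$, abbreviate $r_k=r_k(t_k)$ and $\bar t_k=\min(t_k,1/\lambda_k)$.

**Proposition 2.** *Let Assumptions 2 and 3(b) hold, with $\lambda_k=0$ allowed. There are a subsequence and a margin path $\Gamma$ from $x_0$ such that, for all times $t_k$ satisfying*
$$\bar t_k\min(1,r_k^{L-2})\to\infty,\qquad r_k^{-L}\log\bar t_k\to s\in[0,\infty), \tag{5}$$
*we have $w_k(t_k)/r_k\to\Gamma(s)$. For regular models, $\Gamma$ is unique and no subsequence is needed.*

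The first condition excludes an initial transient. When $L\ge2$ it can be replaced by $t_k\to\infty$. For $t=o(1/\lambda)$ the conclusion reads $w(t)\approx\alpha\Gamma(\alpha^{-L}\log t)$, with or without weight decay. For later times, $\log\bar t$ stops growing and the decay of $r(t)$ drives the motion along the same path.

### 4.3 Slow dynamics in classification

From now on $\rho(\lambda)=(\log(1/\lambda))^{1/L}$, and
$$t_k^\star=\frac1{\lambda_k}\Big(\log\alpha_k-\frac1L\log\log\frac1{\lambda_k}\Big).$$

**Proposition 3.** *Let Assumptions 2 and 3 hold. Then $\mathcal Z=\{g\ge1\}$, and the conclusions of Proposition 1 hold with $t_k=\max(t_k^\star,0)$. The limit satisfies*
$$g(u^\circ)\ge1,\qquad\dot u^\circ\in-u^\circ+\mathcal K(u^\circ), \tag{6}$$
*and converges to a KKT point. If $\alpha_k/\rho_k\to\beta\in(0,\infty]$, then along the subsequence of Proposition 2,*
$$\frac{w_k(t_k^\star+\tau/\lambda_k)}{\rho_k}\longrightarrow e^{-\tau}\,\Gamma(e^{L\tau})\quad\text{locally uniformly in }\tau\in(-\log\beta,\infty). \tag{7}$$
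*For regular models, (6) has at most one solution from each point, and (7) holds for the whole sequence.*

Formula (7) also determines the predictions. If a test margin $q$ satisfies the conditions of Assumption 2, then $q(w_k)/\log(1/\lambda_k)$ converges at these times to $\bar q(e^{-\tau}\Gamma(e^{L\tau}))$.

**Role of initialisation scale.** When $\alpha\gg\rho$, Proposition 2 with $s=0$ shows that the direction stays at that of $\Gamma(0)$ from the end of the transient for as long as $\lambda(t^\star-t)\to\infty$. This is the plateau. When $\alpha\asymp\rho$, the fast phase covers part of the margin path and weight decay covers the rest. For a fixed initialisation, nothing is left for weight decay to do.

**Proposition 4.** *Let the model be regular and let Assumption 3(a) hold. Then every limit $u^\circ$ in Proposition 3 is constant. Moreover, for every $T$, the flows $w^\lambda$ from $w_0$ satisfy*
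$$\sup_{0\le t\le T/\lambda}\frac{\|w^\lambda(t)-w^{\rm GF}(t)\|}{1+\|w^{\rm GF}(t)\|}\xrightarrow[\lambda\to0]{}0 .$$

This differs from regression, where a fixed initialisation already produces a drift.

**Comparison with Lyu et al. (2024).** These authors treat $\mathcal C^2$ homogeneous binary classifiers with exponential loss, zero initial output, separable tangent features and $\lambda$ a negative power of $\alpha$. They find the kernel SVM at time $(1-c)\lambda^{-1}\log\alpha$. They find a KKT direction at some time between $\lambda^{-1}\log\alpha$ and $(1+c)\lambda^{-1}\log\alpha$.

Proposition 3 narrows this window from $c\lambda^{-1}\log\alpha$ to $O(1/\lambda)$ and describes the trajectory inside it. It also shows that the transition precedes $\lambda^{-1}\log\alpha$ by a diverging multiple of $1/\lambda$. It needs neither smoothness, homogeneity nor zero initial output. Our proofs cover the exponential loss too, with $\Pi(y)$ supported on $\arg\min y$ for every $y$. Their kernel theorem resolves the vanishing displacement during the plateau, which ours does not. Section 5 shows that the two descriptions match.

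## 5 Examples

**Deep networks.** A depth-$L$ network with biases and a Lipschitz definable activation satisfies Assumption 2. Indeed, by induction, layer $l$ has size $O((1+\|w\|)^l)$ and local Lipschitz constant $O((1+\|w\|)^{l-1})$. For ReLU, softplus, GELU and SiLU, $\bar q$ is the ReLU network with biases in the first layer only. Polynomial models and $\mathcal C^2$ homogeneous definable models are regular. For homogeneous models, Assumption 3(a) holds once every unregularised flow reaches $F<\log2$ (Lyu and Li, 2020).

Assumption 3(b) holds if $g(x_0)>0$. It also holds if, for some unit vector $e$, some $c>0$ and some $\delta\in(0,1)$,
$$H(x_0)<c\delta\quad\text{and}\quad\langle\xi,e\rangle\ge c\ \text{ for all }j,\ \|u-x_0\|\le\delta,\ \xi\in D_j(u). \tag{8}$$
This includes a network whose last layer starts at zero and whose limiting last hidden features are linearly separable (Appendix C).

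**The kernel end of the transition.** Suppose that the model is regular, that $\bar q(x_0)=0$, and that the kernel SVM problem
$$\min\{\|v\|:\langle\nabla\bar q_j(x_0),v\rangle\ge1\text{ for all }j\}$$
is feasible, with solution $v^\star$. Then $\Gamma(s)=x_0+sv^\star+o(s)$ as $s\to0$ (Appendix C). So the curve in (7) joins the kernel SVM at $\tau=-\infty$ to a KKT point at $\tau=+\infty$.

**An explicit grokking time.** Take the diagonal model $f_w(x)=w_1^2x_1+w_2^2x_2$, one positive training input $(2,1)$, and $w(0)=\alpha(1,1)/\sqrt2$ with $\alpha\gg\rho$. With $b=e^{4\theta}$, the ascent curve has $(V_1^2,V_2^2)=(b^2,b)/2$ and $g(V)=b^2+b/2$. A positive test input $(1,-10)$ is classified correctly exactly when $b>10$, that is, when $s>105$. The ratio $w_1/w_2$ increases along the flow, so the prediction changes once. By (7), it does so at time
$$\lambda^{-1}\Big(\log\alpha-\tfrac12\log\log\tfrac1\lambda+\tfrac12\log105+o(1)\Big).$$

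## 6 Conclusion

Riemannian norm minimisation describes the slow phase whenever the weights grow subpolynomially in $1/\lambda$. In classification it takes place on the hard-margin set, and one margin path determines the fast phase, the plateau and the transition.

Our results are asymptotic and give no rates. For non-regular models the limit may depend on the subsequence. Saturating architectures, such as tanh networks or softmax attention, need not satisfy Assumptions 2 and 3 together. Proposition 1 applies to them whenever (4) holds, but we have not identified their scale or constraint set.

## References

- J.-P. Aubin, A. Cellina. *Differential Inclusions.* Springer, 1984.
- M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
- J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
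- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. *NeurIPS*, 2025. arXiv:2505.20172.
- Y. Cai et al. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- M. R. de Pinho, M. M. Ferreira, G. Smirnov. Optimal control involving sweeping processes. *Set-Valued Var. Anal.*, 2019.
- L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- T. Kim. Grokking on interpolation fibers. arXiv:2612.44264, 2026.
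- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- Z. Liu, E. Michaud, M. Tegmark. Omnigrok: grokking beyond algorithmic data. *ICLR*, 2023.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- E. Moroshko et al. Implicit bias in deep linear classification: initialization scale vs training accuracy. *NeurIPS*, 2020.
- T. Musat. The geometry of grokking: norm minimization on the zero-loss manifold. arXiv:2511.01938, 2025.
- A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
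- S. Schechtman, N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
- X. K. Truong et al. The norm-separation delay law of grokking. arXiv:2603.13331, 2026.
- M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791, 2026.

# Appendix

## A Main proofs

We use the monotonicity theorem, $\mathcal C^1$ cell decomposition, definable choice and curve selection (van den Dries, 1998), together with three known facts.

- **(T1)** If $f$ is locally Lipschitz and definable and $c$ is an absolutely continuous curve, then for almost every $t$, $(f\circ c)'(t)=\langle\xi,c'(t)\rangle$ for all $\xi\in\partial f(c(t))$ (Davis et al., 2020).
- **(T2)** A definable $\mathcal C^1$ function $f$ on a definable $\mathcal C^1$ submanifold $\mathcal M$ has finitely many critical values. If $\mathcal M$ is bounded and $c\in\mathbb R$, there is a continuous $\varphi$ on some $[0,\eta)$, of class $\mathcal C^1$ with $\varphi'>0$ on $(0,\eta)$, such that $\varphi'(f-c)\|\operatorname{grad}_{\mathcal M}f\|\ge1$ on $\{c<f<c+\eta\}$ (Kurdyka, 1998; Bolte et al., 2007).
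- **(T3)** Let $\Phi$ be a locally bounded set-valued map with closed graph and nonempty convex values. Then $\dot x\in\Phi(x)$ has local solutions. If $x_k\to x$ uniformly, $\dot x_k\rightharpoonup\dot x$ in $L^1$ and $\operatorname{dist}(\dot x_k,\Phi(x))\to0$ almost everywhere, then $x$ is a solution (Aubin and Cellina, 1984).

The lemmas stated in this appendix are proved in Appendix B.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $(f_\epsilon)$, for small $\epsilon>0$, be a definable family of locally Lipschitz functions on $\mathbb R^d$, and let $f$ be definable. Let $D(u)$ be the set of limits of $\xi_i\in\partial f_{\epsilon_i}(u_i)$, where $\epsilon_i\to0$, $u_i\to u$ and $f_{\epsilon_i}(u_i)\to f(u)$. Every definable set has a finite partition into definable $\mathcal C^1$ submanifolds $\mathcal M$ on which $f$ is $\mathcal C^1$ and*
$$P_{T_u\mathcal M}\,\xi=\operatorname{grad}_{\mathcal M}f(u)\qquad\text{for all }u\in\mathcal M,\ \xi\in D(u).$$

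**Lemma 2.** *Let Assumption 1 hold and let $\rho$ be a slow scale. For all $K,\varepsilon>0$ there is $\delta>0$ with the following property. If $\lambda<\delta$, $\|u\|\le K$, $F(\rho u)<\delta$ and $G_\lambda(u)\ge\varepsilon$, then every $\zeta\in\partial G_\lambda(u)$ satisfies $\|\zeta\|\ge K\,G_\lambda(u)^{3/4}$.*

Partition $\mathcal Z$ by applying Lemma 1 to the family $G_\lambda$ and $f=0$. Then $\mathcal N(u)$ is normal to $\mathcal M(u)$.

An absolutely continuous curve is tangent, at almost every time, to the piece it occupies. Indeed, only countably many of the times spent in a given piece are isolated, and at the others the derivative, if it exists, is a limit of secants.

Write $G_k(\tau)=G_{\lambda_k}(u_k(\tau))$, $\zeta_k=-\dot u_k-u_k\in\partial G_{\lambda_k}(u_k)$ and $E_k=G_k+\ell_2(u_k)$. By (T1), $\dot E_k=-\|\dot u_k\|^2$.

**Step 1: the loss becomes a constraint.** Let $K_0$ bound $\|u_k\|$ on $[0,1]$ and put $K_1=K_0+2$. Fix $\varepsilon\in(0,1)$ and apply Lemma 2 with $K=2K_1\varepsilon^{-3/4}$. Take $k$ large. Whenever $\|u_k\|\le K_1$, $F<\delta$ and $G_k\ge\varepsilon$, we have $\|\zeta_k\|\ge2\|u_k\|$, and hence
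$$\dot G_k=-\|\zeta_k\|^2-\langle\zeta_k,u_k\rangle\le-\tfrac12K^2G_k^{3/2}.$$

Initially $F<\delta$, and this persists while $G_k$ decreases. So $G_k^{-1/2}$ grows at rate at least $K^2/4$ until $G_k\le\varepsilon$, which happens by time $4K^{-2}\varepsilon^{-1/2}\le\varepsilon$. Afterwards, monotonicity of $E_k$ gives $\|u_k\|\le K_1$ for all times. Since $2\varepsilon\lambda_k\rho_k^2<\delta$, the displayed inequality applies whenever $\varepsilon\le G_k\le2\varepsilon$, so $G_k$ never exceeds $\varepsilon$ again.

As $\varepsilon$ is arbitrary, $G_k\to0$ uniformly on every $[\varepsilon,\infty)$. Moreover $u_k$ is uniformly bounded and $\dot u_k$ is bounded in $L^2([\varepsilon,\infty))$.

**Step 2: the limit equation.** Along a subsequence, $u_k\to u^\circ$ uniformly and $\dot u_k\rightharpoonup\dot u^\circ$ in $L^2$ on every $[\varepsilon,T]$. By Step 1, $u^\circ\in\mathcal Z$. Let $P(\tau)$ be the orthogonal projection onto the tangent space of $\mathcal M(u^\circ(\tau))$.

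Fix $B>0$. For almost every $\tau$, each limit point of $\zeta_k(\tau)$ lies in $\mathcal N(u^\circ(\tau))$. Hence $P\zeta_k\mathbf 1_{\{\|\zeta_k\|\le B\}}\to0$ almost everywhere, and in $L^1([\varepsilon,T])$ by dominated convergence. The remaining part of $P\zeta_k$ has $L^1$ norm at most $\|\zeta_k\|_{L^2}^2/B$. Letting $B\to\infty$ gives $P\zeta_k\to0$ in $L^1$.

Thus $P(\dot u^\circ+u^\circ)=0$, and tangency gives $\dot u^\circ=-Pu^\circ$. In particular $u^\circ$ is Lipschitz and extends to $\tau=0$.

**Step 3: convergence of velocities.** Step 2 gives $\frac{d}{d\tau}\ell_2(u^\circ)=-\|\dot u^\circ\|^2$. Therefore
$$\int_\varepsilon^T\|\dot u_k\|^2=E_k(\varepsilon)-E_k(T)\longrightarrow\ell_2(u^\circ(\varepsilon))-\ell_2(u^\circ(T))=\int_\varepsilon^T\|\dot u^\circ\|^2 .$$
The weak convergence is thus strong. A further subsequence converges almost everywhere, which gives $-\dot u^\circ-u^\circ\in\mathcal N(u^\circ)$.

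**Step 4: long times.** Let $c=\lim_{\tau\to\infty}\ell_2(u^\circ(\tau))$. If $c$ is attained, then $u^\circ$ is eventually constant. Otherwise, apply (T2) to $\ell_2$ on each piece intersected with a large open ball, and let $\varphi$ be the sum of the resulting functions. For almost every large $\tau$,
$$\|\dot u^\circ\|\le\varphi'(\ell_2(u^\circ)-c)\,\|\dot u^\circ\|^2=-\tfrac{d}{d\tau}\varphi(\ell_2(u^\circ)-c).$$
So the length is finite and $u^\circ\to u^\star$. There are times $\tau_i\to\infty$ at which the inclusion holds and $\dot u^\circ(\tau_i)\to0$. Since $\mathcal N$ has closed graph, $-u^\star\in\mathcal N(u^\star)$.

Finally, let $u^\star$ be a strict local minimiser, and let $S$ be a small sphere around it. Choose $T$ such that $u^\circ$ stays inside $S$ from time $T$ on and $\ell_2(u^\circ(T))<\inf_{S\cap\mathcal Z}\ell_2$. Suppose that infinitely many $u_k$ meet $S$ after time $T$. By Step 1, a limit of the meeting points lies in $S\cap\mathcal Z$. At that point $\ell_2\le\lim E_k(T)=\ell_2(u^\circ(T))$, a contradiction. As $S$ is arbitrarily small, the convergence is uniform on $[\varepsilon,\infty)$. ∎

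### A.2 Proof of Corollary 1

Let $F^\star=F(w_\infty)$ and $\lambda_k\to0$. Continuous dependence on $\lambda$ gives times $t_k$ with $\lambda_kt_k\to0$ and $w_k(t_k)\to w_\infty$.

Near $w_\infty$, the Morse–Bott property gives $\|\nabla F\|^2\ge\eta(F-F^\star)\ge0$. While $F-F^\star\ge\lambda_k$, we therefore have $\lambda_k\|w_k\|\le\frac12\|\nabla F\|$. It follows that $F-F^\star$ decays exponentially and that $\frac d{dt}\sqrt{F-F^\star}\le-c\|\dot w_k\|$. After increasing $t_k$ by $O(\log(1/\lambda_k))$, we may assume that $F(w_k(t_k))-F^\star\le\lambda_k$, still with $w_k(t_k)\to w_\infty$.

Let $B$ be the closed ball of radius $\|w_\infty\|+2$ about the origin. Choose $\delta>0$ such that $F>F^\star$ on $B\cap\{0<\operatorname{dist}(\cdot,\mathcal M)\le\delta\}$, and set
$$\tilde F=(F-F^\star)_++(\operatorname{dist}(\cdot,\mathcal M)-\delta)_+ .$$
Consider flows of $\tilde F$ started at $w_k(t_k)$. By the energy identity, they stay in the interior of $B$ and are equicontinuous in slow time, including at $\tau=0$. Proposition 1 with $\rho=1$ gives a limit $u^\circ$ in $\mathcal M$ with $u^\circ(0)=w_\infty$, and the convergence is uniform on $[0,T]$. For large $k$ these flows thus remain in an open set where $\tilde F=F-F^\star$, so they coincide with $w_k$.

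If $x_i\to u\in\mathcal M$ and $\nabla F(x_i)/\lambda_i$ converges, then $\operatorname{dist}(x_i,\mathcal M)=O(\lambda_i)$. By Taylor's formula, the limit lies in the range of $\nabla^2F(u)$, which is $(T_u\mathcal M)^\perp$. So $\dot u^\circ+u^\circ$ is normal to $\mathcal M$, and $\dot u^\circ=-\operatorname{grad}_{\mathcal M}\ell_2(u^\circ)$. This equation has a unique solution, so the whole family converges. ∎

### A.3 An intrinsic time for the cross-entropy

Assumption 2 is now in force. Write $F=\Psi\circ q$, where $\Psi$ is convex. Put $a=-\nabla\Psi(q(w))$, $A=\sum_ja_j$ and $m=\min_jq_j(w)$. Then $0<a_j\le e^{-q_j}$, and keeping only the sample that attains $m$ gives the lower bounds in
$$\tfrac12e^{-m_+}\le A\le pe^{-m},\qquad\tfrac12e^{-m_+}\le F\le pe^{-m}. \tag{9}$$

Along a flow avoiding the origin, set $z=w/\|w\|$, $\gamma=g(z)$ and $\theta(t)=\int_0^tA\|w\|^{L-2}$. Clarke's chain rule gives $-\partial F(w)\subset A\|w\|^{L-1}\mathcal D^w$, where $\mathcal D^w=\sum_j(a_j/A)\,\partial q_j^{\|w\|}(z)$. Hence
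$$\dot w=\|w\|\,\xi\,\dot\theta-\lambda w,\qquad\xi\in\mathcal D^w. \tag{10}$$

**Lemma 3.** *On the unit sphere, $\mathcal D$ is bounded, with closed graph and nonempty convex values. If $g(z)\ge0$, then $\langle\xi,z\rangle=Lg(z)$ for all $\xi\in\mathcal D(z)$. Let $V$ be an ascent curve and $Z=V/\|V\|$.*

- *(a) Almost everywhere on $\{g(V)<0\}$, $H(V)'\le-\|V\|^{L-2}\|V'\|^2$. Almost everywhere on $\{g(V)\ge0\}$, $g(V)'=\|V\|^{L-2}\|V'\|^2$ and $g(Z)'=\|Z'\|^2$.*
- *(b) If $V(0)=x_0$ satisfies Assumption 3(b), then $g(V)$ increases strictly to infinity from the first time it is nonnegative.*
- *(c) If $g(Z)\equiv c>0$, then $c^{-1/L}Z(0)$ is a KKT point. This can happen for only finitely many values $c$, which we call critical.*

**Lemma 4.**

- *(a) The sets $\mathcal D^w$ with $\|w\|\ge1$ lie in a fixed ball, of radius $\kappa$. If $\|w\|\to\infty$, $w/\|w\|\to z$ and $\xi\in\mathcal D^w$, then $\operatorname{dist}(\xi,\mathcal D(z))\to0$.*
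- *(b) Let $w_k$ be flows with arbitrary $\lambda_k\ge0$, and suppose that $\inf_{[0,T_k)}\|w_k\|\to\infty$, where $T_k\le\infty$. Regard $v_k=e^{\lambda_kt}w_k/\|w_k(0)\|$ as a function of $\theta<\Theta_k:=\theta_k(T_k)$. Then $e^{-\kappa\theta}\le\|v_k\|\le e^{\kappa\theta}$. Along a subsequence, there is an ascent curve $V$ such that $\sup_{\theta<\min(\Theta,\Theta_k)}\|v_k-V\|\to0$ for every finite $\Theta$.*

By Lemmas 3 and 4(a), $\langle\xi,z\rangle=L\gamma+o(1)$ as $\|w\|\to\infty$, uniformly on $\{\gamma\ge0\}$. Put $y=\|w\|^L$, so that $m=(\gamma+o(1))y$. For any $c>0$, (9) and (10) then give, uniformly on $\{\gamma\ge c\}$,
$$\dot y+L\lambda y=Ly\,\langle\xi,z\rangle\,\dot\theta=\exp\big(-(\gamma+o(1))y\big). \tag{11}$$

**Lemma 5.**

- *(a) For $0<c_1<c_2$ there is $R$ such that any flow, with any $\lambda\ge0$, that has $\|w\|\ge R$ on $[t_0,t_1]$ and $\gamma(t_0)\ge c_2$ satisfies $\gamma(t_1)>c_1$.*
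- *(b) For $c>0$ there are $R_0\ge1$, $\lambda_0>0$ and $K$ with the following property. If $0\le\lambda\le\lambda_0$, $\|w(t_0)\|\ge R_0$ and $\gamma(t_0)\ge2c$, then from time $t_0$ on,*
$$\|w\|\ge R_0,\qquad\gamma>c,\qquad\langle\xi,z\rangle\ge c/2,\qquad e^{-Ky}\le\dot y+L\lambda y\le e^{-cy/2}.$$

**Lemma 6.** *For a regular model, $D_j=\{\nabla\bar q_j\}$ away from the origin, the margin path from $x_0$ is unique, and (6) has at most one solution from each point. If $\|w\|,\|\tilde w\|\ge1$ are within a fixed factor of each other, then*
$$\langle\nabla F(w)-\nabla F(\tilde w),w-\tilde w\rangle\ge-C\big(A(w)\|w\|^{L-2}+A(\tilde w)\|\tilde w\|^{L-2}\big)\|w-\tilde w\|^2 .$$

### A.4 Proof of Proposition 2

Let $R_k=\min(\alpha_k,\rho_k)^{1/2}$, with $\rho_k=\infty$ if $\lambda_k=0$. Let $T_k\le\infty$ be the first time at which $\|w_k\|=R_k$. Lemma 4(b) provides a subsequence and an ascent curve $V$ from $x_0$. Let $\Gamma$ be its margin path. Note that $w_k(t)=r_k(t)\,v_k(\theta_k(t))$.

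Take times satisfying (5). If $t_k\le1/\lambda_k$, then $r_k\ge\alpha_k/e$. Otherwise $r_k^L\ge\rho_k^L/(s+1)$ for large $k$. In both cases $r_k/R_k\to\infty$. With $N_k=\bar t_kr_k^{L-2}$, (5) gives
$$N_k\to\infty,\qquad\log N_k=(s+o(1))\,r_k^L .$$
We show that $\vartheta_k=\theta_k(\min(t_k,T_k))$ tends to $\theta^*(s)$.

**Upper bound.** Suppose that $\vartheta_k>\theta_2>\theta_1>\theta^*(s)$ along a subsequence. By Lemma 3(b), $g(V)\ge s+2\varepsilon$ on $[\theta_1,\theta_2]$ for some $\varepsilon>0$. While $\theta_k(t)$ lies in this interval, we have $\|w_k(t)\|\asymp r_k(t)\ge r_k$ and $m\ge(s+\varepsilon)r_k(t)^L$.

The function $r\mapsto r^{L-1}e^{-(s+\varepsilon)r^L}$ decreases for large $r$, and $r_k/r_k(t)=e^{-\lambda_k(t_k-t)}$. So (9) gives
$$\dot\theta_k(t)\le C\,r_k^{L-2}e^{-(s+\varepsilon)r_k^L}\,e^{-\lambda_k(t_k-t)} .$$
The last factor has integral at most $\bar t_k$ over $[0,t_k]$. Therefore $\theta_2-\theta_1\le CN_ke^{-(s+\varepsilon)r_k^L}\to0$, a contradiction.

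Thus $\limsup\vartheta_k\le\theta^*(s)$. It follows that $t_k<T_k$ for large $k$, since $T_k\le t_k$ would give $e^{-\kappa\vartheta_k}\le R_k/r_k\to0$.

**Lower bound.** Suppose that $\vartheta_k\le\theta_1<\theta^*(s)$ along a subsequence. Then $g(V)\le s-3\varepsilon$ on $[0,\theta_1]$ for some $\varepsilon>0$. For $t\in[t_k-\delta\bar t_k,t_k]$ we have $1\le r_k(t)/r_k\le e^\delta$. For a small fixed $\delta>0$, this gives
$$m\le(s-2\varepsilon)r_k(t)^L\le(s-\varepsilon)r_k^L .$$
Integrating the lower bound in (9) over this interval yields
$$\theta_1\ge c\,\delta\,N_k\exp\big(-(s-\varepsilon)_+r_k^L\big)\to\infty,$$
again a contradiction.

Hence $w_k(t_k)/r_k=v_k(\vartheta_k)\to V(\theta^*(s))=\Gamma(s)$. For regular models, Lemma 6 shows that every subsequence leads to the same $\Gamma$. ∎

### A.5 Proof of Proposition 3

**The constraint set.** If $u_i\to u$ and $\lambda_i\to0$, then $m(\rho_iu_i)=(g(u)+o(1))\log(1/\lambda_i)$. By (9), $G_{\lambda_i}(u_i)$ tends to $0$ if $g(u)>1$ and to $\infty$ if $g(u)<1$. Since $\mathcal Z$ is closed and $g$ is homogeneous, $\mathcal Z=\{g\ge1\}$.

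Now let $u\in\mathcal Z$, put $z=u/\|u\|$, and let $\zeta_i\in\partial G_{\lambda_i}(u_i)$ converge. We can write
$$\zeta_i=-\mu_i\xi_i,\qquad\mu_i=\frac{A\,\|\rho_iu_i\|^{L-1}}{\lambda_i\rho_i},\qquad\xi_i\in\mathcal D^{\rho_iu_i}.$$
Limit points $\xi$ of $\xi_i$ lie in $\mathcal D(z)$ and satisfy $\langle\xi,z\rangle=Lg(z)>0$. So $\mu_i$ is bounded. By (9), $\mu_i\to0$ if $g(u)>1$. This proves $-\mathcal N(u)\subset\mathcal K(u)$.

**The profile.** Let $t_k=t_k^\star+\tau_k/\lambda_k$ with $\tau_k\to\tau>-\log\beta$. Then $\lambda_kt_k\to\log\beta+\tau>0$, so $\bar t_k\asymp1/\lambda_k$. Also $r_k=\rho_ke^{-\tau_k}$. Thus (5) holds with $s=e^{L\tau}$, and Proposition 2 gives (7).

**Hypothesis (4).** Let $t_k=\max(t_k^\star,0)$. Along a subsequence, we find times $t_k'$ such that
$$\lambda_k(t_k'-t_k)\to0,\qquad\|w_k(t'_k)\|\to\infty,\qquad\|w_k(t_k')\|=O(\rho_k),\qquad\liminf\gamma(t_k')>0 .$$

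In case (a), the energy identity and (T3) give a subsequence converging locally uniformly to an unregularised flow. We take the times of Assumption 3(a) for that flow, with an index diverging slowly enough.

In case (b), we may assume that $\alpha_k/\rho_k\to\beta\in[0,\infty]$. If $\beta>1$, take $t_k'=t_k$ and apply Proposition 2 with $s=1$. If $\beta\le1$, take $t_k'=\exp(\alpha_k^L/2)\le\lambda_k^{-1/2-o(1)}$ and apply it with $s=1/2$.

By (9), $F(w_k(t_k'))\to0$. By Lemma 5(b), after time $t_k'$ the quantity $y$ decreases whenever it exceeds $(2/c)\log(1/\lambda_k)$, so $\|w_k\|=O(\rho_k)$ from then on. Thus (4) holds at $t_k'$. A shift of $o(1)$ in slow time does not affect the conclusions of Proposition 1.

The inclusion $-\mathcal N\subset\mathcal K$ now gives (6) and the KKT property. Uniqueness for regular models is part of Lemma 6. ∎

### A.6 Proof of Proposition 4

By Assumption 3(a) and continuous dependence on $\lambda$, Lemma 5(b) applies from a fixed time $t_0\ge2$ for all small $\lambda\ge0$. The constants below do not depend on $\lambda$.

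**Step 1: growth.** We claim that $y(t)\asymp\log t$ on $[t_0,1/\lambda]$. The upper bound follows from $\frac d{dt}e^{cy/2}\le c/2$. For the lower bound, fix a large $t\le1/\lambda$. On $[t_0,t]$, we have $\dot y\ge\frac12t^{-1/2}$ whenever $y\le(\log t)/(2K)$. So $y(t)\ge(\log t)/(2K)$. For bounded $t$, use $y\ge1$.

By (11) and Lemma 5(b), $\dot\theta\le C(\dot y/y+L\lambda)$. Therefore
$$\theta(t)-\theta(t')\le C+C\log\frac{\log t}{\log t'}\qquad(t_0\le t'\le t\le1/\lambda).$$

**Step 2: comparison.** Let $\Delta=\|w^\lambda-w^{\rm GF}\|$. On $[0,t_0]$ we have $\Delta=O(\lambda)$. On $[t_0,1/\lambda]$ the two norms are comparable by Step 1, so Lemma 6 gives
$$\dot\Delta\le C(\dot\theta^\lambda+\dot\theta^{\rm GF})\Delta+\lambda\|w^\lambda\| .$$
Grönwall's inequality yields
$$\Delta(t)\le C\lambda(\log t)^C+C\lambda(\log t)^{1/L}\int_{t_0}^t\Big(\frac{\log t}{\log t'}\Big)^Cdt'\le C'\lambda t\,\|w^{\rm GF}(t)\|. \tag{12}$$
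For the last inequality, split the integral at $\sqrt t$ to see that it is $O(t)$.

**Step 3: the unregularised flow.** Its norm tends to infinity, so Lemma 5(a) gives $\liminf\gamma\ge\limsup\gamma$. Thus $\gamma(t)\to\gamma_\infty>0$, and (11) gives $\gamma_\infty y(t)\sim\log t$.

Apply Lemma 4(b) to $w^{\rm GF}(t_i+\cdot)$ for any $t_i\to\infty$. The intrinsic time is unbounded because the norm is, so the resulting ascent curve has $g(Z)\equiv\gamma_\infty$. By Lemma 3(c), every limit point of $w^{\rm GF}(t)/(\log t)^{1/L}$ is a KKT point.

Furthermore $y(\tau/\lambda)/y(1/\lambda)\to1$, so $\theta(\tau/\lambda)-\theta(1/\lambda)\to0$. By (10), $w^{\rm GF}(\tau/\lambda)-w^{\rm GF}(1/\lambda)=o(\rho)$ locally uniformly in $\tau>0$.

**Step 4: conclusion.** Along a subsequence, $w^{\rm GF}(\tau/\lambda)/\rho\to u^\star$, a KKT point independent of $\tau$, and $w^\lambda(\tau/\lambda)/\rho\to u^\circ(\tau)$. By (12), $\|u^\circ(\tau)-u^\star\|\le C\tau$ for $\tau\le1$, so $u^\circ(0)=u^\star$. The constant curve $u^\star$ solves (6), and uniqueness gives $u^\circ\equiv u^\star$.

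The relative error therefore tends to zero on $[\varepsilon/\lambda,T/\lambda]$. On $[0,\varepsilon/\lambda]$ it is at most $C\varepsilon+O(\lambda)$ by (12). Letting $\varepsilon\to0$ finishes the proof. ∎

## B Auxiliary proofs

### B.1 Proof of Lemma 1

We first record a fact about one variable. Let $\phi(s,\epsilon)$ be definable and tend to $\phi_0(s)$ as $\epsilon\to0$, for each $s$ in an interval. Then $\partial_s\phi(s,\epsilon)\to\phi_0'(s)$ for all but finitely many $s$.

Indeed, outside finitely many $s$, both derivatives exist for small $\epsilon$ and $\partial_s\phi$ has a limit in $[-\infty,\infty]$. Suppose that this limit differs from $\phi_0'$ on an interval. Cell decomposition then gives a rectangle $I\times(0,\epsilon_1)$ on which $\phi$ and $\phi_0$ are $\mathcal C^1$ and $\partial_s\phi-\phi_0'$ has constant sign and is bounded away from zero. Integrating in $s$ contradicts $\phi\to\phi_0$.

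Now partition the given set into $\mathcal C^1$ cells on which $f$ is $\mathcal C^1$. By induction on dimension, it suffices to show that in each cell $\mathcal M$ the formula fails only on a set of smaller dimension.

Suppose instead that it fails on a relatively open set. Definable choice gives an offending $\xi(u)\in D(u)$, continuous on a smaller open set. We can then pick a definable $\mathcal C^1$ curve $c$ in $\mathcal M$ with
$$\langle\xi(c(s)),c'(s)\rangle\ne(f\circ c)'(s)\quad\text{for all }s .$$

The distance from $(c(s),f(c(s)),\xi(c(s)))$ to the set $\{(u,f_\epsilon(u),\xi):\xi\in\partial f_\epsilon(u)\}$ is definable in $\epsilon$ and has lower limit zero. It therefore tends to zero. Choose definable $u(s,\epsilon)$ and $\xi(s,\epsilon)$ attaining this distance up to $\epsilon$. By (T1),
$$\partial_s\big[f_\epsilon(u(s,\epsilon))\big]=\langle\xi(s,\epsilon),\partial_su(s,\epsilon)\rangle$$
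outside a definable null set. Such a set has dimension at most one, so the identity holds for all small $\epsilon$, except at finitely many $s$. Letting $\epsilon\to0$ and using the fact above contradicts the choice of $c$. ∎

### B.2 Proof of Lemma 2

Suppose that the lemma fails for some $K$ and $\varepsilon$. Put $b(\lambda)=\lambda\rho(\lambda)^2$. Curve selection and definable choice give definable $u(\lambda)$ and $\zeta(\lambda)\in\partial G_\lambda(u(\lambda))$, for all small $\lambda$, such that $f(\lambda)=F(\rho(\lambda)u(\lambda))$ satisfies
$$\|u\|\le K,\qquad f\to0,\qquad f\ge\varepsilon b,\qquad\|\zeta\|\le K(f/b)^{3/4}.$$
All these functions are $\mathcal C^1$ for small $\lambda$.

Each coordinate of $\lambda u'(\lambda)$ has a limit, which must be zero because $u$ is bounded. Likewise $\lambda\rho'/\rho$ has a limit, which must be zero because $\rho=\lambda^{-o(1)}$. Hence $\lambda\|(\rho u)'\|=o(\rho)$ and $b'=(1+o(1))\rho^2$.

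Since $\lambda\rho\,\zeta\in\partial F(\rho u)$, (T1) gives, almost everywhere,
$$|f'|\le\lambda\rho\,\|\zeta\|\,\|(\rho u)'\|=o(1)\,(f/b)^{3/4}\,b' .$$
In other words, $|(f^{1/4})'|=o\big((b^{1/4})'\big)$. Both $f$ and $b$ tend to zero, so integration gives $f=o(b)$. This contradicts $f\ge\varepsilon b$. ∎

### B.3 Proof of Lemma 3

Each $D_j$ is locally bounded and $(L-1)$-homogeneous, with closed graph and nonempty convex values. Each $\Pi(y)$ is the intersection of the simplex with a convex cone.

The graph of $\Pi$ is closed. Where $\min y<0$, this follows from the closed graph of $\partial h$ and the bounds $1\le\|a\|_1\le n$. If $y$ has $\min y=0$ and is approached from that region, then limits of weights are supported on $\{j:y_j\le0\}=\arg\min y$. The remaining case is immediate. The stated properties of $\mathcal D$ follow, and ascent curves exist by (T3).

Apply Lemma 1 to the family $q_j^{1/\epsilon}$, and use the tangency noted in A.1. Along any absolutely continuous curve $c$, at almost every time,
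$$(\bar q_j\circ c)'=\langle\xi,c'\rangle\quad\text{for all }\xi\in D_j(c). \tag{13}$$
Taking a ray for $c$ and using homogeneity gives $\langle\xi,u\rangle=L\bar q_j(u)$ for all $\xi\in D_j(u)$. This proves the identity for $\mathcal D(z)$.

**(a)** Write $V'=\|V\|^{2-L}\sum_j\pi_j\xi_j$ with $\xi_j\in D_j(V)$. Where $g<0$, (13) and (T1) give $H(V)'=-\|a\|_1\|V\|^{L-2}\|V'\|^2$, with $\|a\|_1\ge1$.

Where $g\ge0$, the function $\bar q_j(V)-g(V)$ is at a minimum for each $j$ with $\pi_j>0$. So $g(V)'=\langle\xi_j,V'\rangle$ almost everywhere for those $j$, and averaging gives $g(V)'=\|V\|^{L-2}\|V'\|^2$. Also $(\log\|V\|)'=Lg(Z)$, whence
$$g(Z)'=\frac{\|V'\|^2}{\|V\|^2}-\big((\log\|V\|)'\big)^2=\|Z'\|^2 .$$

**(b)** We have $H>0$ exactly on $\{g<0\}$, and $H(V)$ does not increase there. So $\{g\ge0\}$ is forward invariant, and $g(V)$ is nondecreasing in it.

Suppose that $g(V)$ is a nonnegative constant on an interval. Then $V'=0$ there, so $0\in\mathcal D(Z)$ and $g(V)=0$. Stopping at that point gives an ascent curve that never enters $\{g>0\}$, contrary to the assumption. So $g(V)$ increases strictly. Then $g(Z)$ is eventually bounded below by a positive constant, and $\|V\|$ grows exponentially.

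**(c)** By (a), $Z$ is constant and $V'=LcV$. So $LcZ\in\mathcal D(Z)$, and $u=c^{-1/L}Z$ is a KKT point.

Apply Lemma 1 successively for each $j$, starting from a partition compatible with the sets $\{\bar q_j=1\}$. The formula of that lemma passes to submanifolds, so $\mathcal K(u)$ is normal to the piece containing $u$. Hence $u$ is a critical point of $\ell_2$ on that piece. By (T2), $\|u\|=c^{-1/L}$ takes finitely many values. ∎

### B.4 Proof of Lemma 4

**(a)** The bound follows from Assumption 2. By the definition of $D_j$, it remains to show that limit points of $a/A$ lie in $\Pi(\bar q(z))$.

If $g(z)\ge0$ and $\bar q_j(z)>g(z)$, then (9) gives $a_j/A\le2e^{-q_j+m_+}\to0$.

Suppose that $g(z)<0$, and put $R=\|w\|$. The vector $-a$ is the gradient, at $q(w)/R^L$, of the convex function $R^{-L}\Psi(R^L\cdot)$. This function converges uniformly to $h$. Passing to the limit in the subgradient inequality shows that limit points of $-a$ lie in $\partial h(\bar q(z))$.

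**(b)** By (10), $dv_k/d\theta=\|v_k\|\xi_k$ with $\|\xi_k\|\le\kappa$, which gives the bounds on $\|v_k\|$. If $\Theta_k$ is finite, continue $v_k$ beyond it by a solution of the inclusion in (3). By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $V$, with weakly convergent derivatives. By (a) and the closed graph of $\mathcal D$, the distance from $v_k'$ to $\|V\|\mathcal D(V/\|V\|)$ tends to zero almost everywhere. Now apply (T3). ∎

### B.5 Proof of Lemma 5

**(a)** Decreasing $c_2$ if necessary, assume that it is not critical. If the claim fails, there are segments of flows, with minimal norm tending to infinity, on which $\gamma$ starts at $c_2$, stays at most $c_2$ and ends at $c_1$. Apply Lemma 4(b) to them, with $\Theta_k\to\Theta\in[0,\infty]$.

The limit curve has $g(Z(0))=c_2$, and $g(Z)$ is nondecreasing. If $\Theta<\infty$, then $g(Z(\Theta))=c_1$, which is impossible. If $\Theta=\infty$, then $g(Z)\equiv c_2$, so $c_2$ is critical, which is also impossible.

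**(b)** Choose $R_0$ so large that (a) holds for $(c,2c)$ with $R=R_0/2$. By (11), we may also require the claimed bounds on $\langle\xi,z\rangle$ and $\dot y+L\lambda y$ to hold on $\{\|w\|\ge R_0/2,\ \gamma\ge c\}$. Choose $\lambda_0$ so small that $\dot y>0$ on the part of this set where $\|w\|\le R_0$.

While the flow stays in this set, its norm cannot fall below $R_0$, and (a) gives $\gamma>c$. It therefore never leaves the set. ∎

### B.6 Proof of Lemma 6

The Hessians of $q_j^R$ are uniformly bounded on compact sets avoiding the origin. So the gradients converge locally uniformly there, and $D_j=\{\nabla\bar q_j\}$.

If $\|w\|$ and $\|\tilde w\|$ are comparable to some $R\ge1$, then
$$|q_j(\tilde w)-q_j(w)-\langle\nabla q_j(w),\tilde w-w\rangle|\le CR^{L-2}\|w-\tilde w\|^2 .$$
This follows from the Hessian bound when $\|w-\tilde w\|\le\|w\|/2$, and from the gradient bound otherwise.

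Let $\psi$ be convex, with $-a\in\partial\psi(q(w))$ and $-\tilde a\in\partial\psi(q(\tilde w))$. Monotonicity gives $\langle a-\tilde a,q(w)-q(\tilde w)\rangle\le0$. Combining the two inequalities,
$$\Big\langle\sum_ja_j\nabla q_j(w)-\sum_j\tilde a_j\nabla q_j(\tilde w),\,w-\tilde w\Big\rangle\le CR^{L-2}(\|a\|_1+\|\tilde a\|_1)\|w-\tilde w\|^2. \tag{14}$$
The choice $\psi=\Psi$ gives the stated inequality. By rescaling, the Taylor bound holds for $\bar q$ on compact sets avoiding the origin, and so does (14).

Now consider an ascent curve. After a locally bi-Lipschitz change of time, it solves $V'=\sum_ja_j\nabla\bar q_j(V)$ with $-a\in\partial\psi(\bar q(V))$. Here $\psi=h$ until the curve reaches $\{g\ge0\}$, and $\psi=-\min$ afterwards. In both phases $\|a\|_1\le n$. By (14) and Grönwall's inequality the path is unique, and so is $\Gamma$.

Finally, a solution of (6) satisfies $\dot u=-u+\sum_ja_j\nabla\bar q_j(u)$ with $-a\in\partial\psi(\bar q(u))$, where $\psi$ is the convex indicator of $[1,\infty)^p$. By Euler's identity, $L\|a\|_1=\langle\dot u+u,u\rangle$, which is locally integrable. So (14) and Grönwall's inequality again give uniqueness. ∎

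## C Applications

**Condition (8) implies Assumption 3(b).** In the ball of radius $\delta$ about $x_0$, every ascent curve satisfies $\|V\|^{L-2}\|V'\|\ge c$. By Lemma 3(a), $H(V)'\le-c\|V'\|$ while $g(V)<0$. So the curve reaches $\{g\ge0\}$ in finite time, after a length of at most $H(x_0)/c<\delta$. Then $g(V)$ increases at a positive rate.

Suppose that the last layer of a network vanishes at $x_0$. Then $H(x_0)=0$, and the rescaled derivatives with respect to earlier layers tend to zero as $u\to x_0$. So each $D_j(x_0)$ is a single vector, determined by the limiting last hidden features. If these features are linearly separable, (8) holds for small $\delta$, because $D_j$ is locally bounded with closed graph.

**The kernel SVM.** Feasibility of the SVM problem gives (8). Write $V(\theta)=x_0+\theta\xi_\theta$. As $\theta\to0$, every limit point $\xi$ of $\xi_\theta$ lies in $\mathcal D(x_0)=\operatorname{conv}\{\nabla\bar q_j(x_0)\}$. By Lemma 3(a) and Jensen's inequality,
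$$\min_j\langle\nabla\bar q_j(x_0),\xi_\theta\rangle+o(1)=\frac{g(V(\theta))}{\theta}\ge(1+o(1))\|\xi_\theta\|^2 .$$
Hence $\langle\nabla\bar q_j(x_0),\xi\rangle\ge\|\xi\|^2$ for all $j$. This characterises $\xi$ as the element of least norm in the convex hull, which is nonzero by feasibility. Equality holds for some $j$, and $v^\star=\xi/\|\xi\|^2$. Therefore $g(V(\theta))=\theta\|\xi\|^2+o(\theta)$, and $\Gamma(s)=x_0+sv^\star+o(s)$. ∎
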